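# Stop-and-Stare Is Optimally Competitive: Instance-wise Sample Bounds for Viral Marketing

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable algorithms for *Influence Maximization* (IM) draw random reverse reachable sets until they can certify a seed set. Nguyen, Thai and Dinh asked for an algorithm that draws as few as possible on each network, and proposed Stop-and-Stare. Their benchmarks measure when one particular estimator becomes accurate. How far any algorithm is from the true minimum has remained unknown.

We compare Stop-and-Stare with every *stable* stopping rule, meaning one whose guarantee survives a slight drift of the sampler. The competing rule may know the network in advance and use unlimited computation. On every network with $\mathrm{OPT}_k\le n/2$, and up to a constant factor in the accuracy $\epsilon$, Stop-and-Stare needs at most $O(\log(n/(\epsilon\,\mathrm{OPT}_k)))$ times the samples of the best stable certificate. No algorithm has a better ratio. Against unstable rules, every algorithm loses a factor close to $\sqrt k$. The upper bound follows from a decomposition theorem that applies to every optimization problem with a 0/1 objective and to every distribution.

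## 1. Introduction

A viral marketing campaign starts from a few users and relies on them to reach many others. Choosing $k$ users in an $n$-node network so that the expected reach is largest is the Influence Maximization problem of Kempe et al. [1]. The leading algorithms with guarantees follow Borgs et al. [2]. They sample *reverse reachable* (RR) sets and solve a coverage problem on the sample. Their cost depends mainly on when they stop sampling.

TIM [3] and IMM [4] stop at a threshold given by a union bound over all seed sets. Nguyen, Thai and Dinh [5] proposed to let the data decide. Their Stop-and-Stare algorithm doubles the sample until an independent sample confirms the value of the current solution. They compare its sample size with two minimum thresholds. Two gaps remain: 1) those thresholds describe the empirical estimates of one greedy scheme, so they do not bound other ways of using RR sets; 2) it is not known whether any algorithm can be near the true minimum on all networks.

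In this paper, we 1) prove a lower bound that holds on each individual network against all stable rules, and 2) determine the best competitive ratio against such rules. Write $\mu=\mathrm{OPT}_k/n$. The contributions are the following.

- **A general lower bound.** Take any class of 0/1 objectives and any distribution. A stable test cannot bound the optimum, or verify the objective values, much before the empirical values do so. The loss is one logarithm (Theorems 1 and 2).
- **Stop-and-Stare is $O(\log\frac1{\epsilon\mu})$-competitive.** With the greedy solver or an exact one, this holds against every stable rule that estimates the influence of all seed sets. Once the solver's answer is in fact near-optimal, it also holds against every stable rule that certifies a single near-optimal seed set (Theorem 4).
- **This ratio is optimal.** Every algorithm loses $\Omega(\log\frac1{\epsilon\mu})$ on some network (Theorem 5(a)).
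- **Stability is necessary.** For each $\gamma>0$, every algorithm loses a factor $k^{1/2-\gamma}$ against unstable rules on some network (Theorem 5(b)).

The results concern rules that observe the network through RR sets. They are not lower bounds on the running time of algorithms that read the graph directly.

**Related works.** Huang et al. [6] found gaps in the conference analysis of Stop-and-Stare, which was later revised [5]. OPIM-C [7] sharpens the stopping test and keeps the worst-case bound of IMM. TipTop [8] combines adaptive stopping with an exact solver. Seddighin [9] and Zhang [10] recently removed the factor $k$ from the worst-case running time. None of these works compares an algorithm with all competitors on the same input, in the sense of Fagin et al. [11].

Bounding the true optimum by the sample optimum is classical in stochastic programming [12]. The closest converse is due to Gollakota, Klivans and Kothari [13]: if the Rademacher complexity is large at $M$ samples, then testable learning needs $\Omega(\sqrt M)$ samples. They resample from an empirical distribution, an idea that also appears in [14]. Under a drift of size $\eta$, that argument gives about $\eta M$, which for IM loses a factor $1/(\epsilon\mu)$. We lose only the logarithm of this factor. Bun et al. [15] study identity testing against a function class and give a Rademacher upper bound. Robust testing is known to be as hard as learning in particular models, including Gaussian means [16, 17] and discrete distributions [18].

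Our proof borrows three ideas. The link between generalization and the stability of empirical optimizers is known [19, 14]. Conditioning on a few variables to make the rest nearly independent is the pinning method [20], which Blanc and Valiant [21] applied to statistical adversaries. Placing the sample inside a larger one is standard in learning theory [22]. The new step is a pinning bound whose error is proportional to the amount of overfitting and does not involve the size of the class. Theorem 5 uses moment matching, as in [23].

**Organization.** Section 2 defines the model and the benchmarks. Section 3 develops the lower-bound framework. Sections 4 and 5 state and analyze the algorithm. Section 6 proves that the ratio is optimal, and Section 7 concludes. Proofs are in the appendix.

## 2. Models and Problem Definition

### 2.1 Propagation and Sampling Models

The Independent Cascade (IC) and Linear Threshold (LT) models each define a random subgraph of live edges [1]. The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ in that subgraph. An RR set consists of the nodes that reach a uniformly random root.

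An *RR law* is any distribution $Q$ on nonempty sets of nodes. Put
$$Q(S)=\Pr_{R\sim Q}[R\cap S\ne\emptyset],\qquad \mu(Q)=\max_{|S|=k}Q(S).$$
The RR law $P$ of the given network satisfies $\mathbb I(S)=nP(S)$ [2].

| Notation | Description |
|---|---|
| $P$, $P_M$ | The true law, and the empirical law of $M$ independent samples |
| $\mu$, $S^*$ | $\mu(P)=\mathrm{OPT}_k/n$, and a seed set attaining it |
| $\mathrm{Cov}_{\mathcal R}(S)$ | The number of sets in $\mathcal R$ that meet $S$ |
| $d(\cdot,\cdot)$ | Total variation distance |

**Definition 1 (Source).** A random sequence $Y_1,Y_2,\dots$ is an *$\eta$-source* for $Q$ if, almost surely, the law of each $Y_i$ given its predecessors is within distance $\eta$ of $Q$.

A source models an imperfect sampler, or a network that changes slightly during sampling. It cannot alter samples in hindsight.

### 2.2 Problem Definition

A *rule* reads RR sets one at a time, may use private random coins, and may stop with an answer. We consider two tasks.

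- **Seed task.** Return a $k$-set $S$ and a number $v$ with $Q(S)\ge(1-\epsilon)\mu(Q)$ and $|v-Q(S)|\le\epsilon\mu(Q)$.
- **Sketch task.** Return a function $v$ with $|v(S)-Q(S)|\le\epsilon\mu(Q)$ for all $k$-sets $S$.

**Definition 2 (Stable rule).** A rule is *$\sigma$-stable* if, for every RR law $Q$ and every $\sigma\mu(Q)$-source for $Q$, it stops with a wrong answer with probability at most $\delta$.

A $0$-stable rule is simply one that is correct on independent samples. The usual analyses of RR-set algorithms rest on martingale tail bounds for the coverage of individual seed sets. These bounds hold for all RR laws and survive drift, as the proof of Theorem 3 shows.

**Definition 3 (Minimum thresholds).** The *cost* of a rule on $P$ is the least $N$ such that, on independent samples from $P$, it stops within $N$ samples with probability at least $0.9$. Fix $\zeta\in(0,1]$. Let $N_{\rm seed}(P)$ and $N_{\rm sketch}(P)$ be the least costs on $P$ of $\zeta\epsilon$-stable rules for the two tasks.

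The minimum is taken separately for each $P$. A competitor may therefore have $P$ and $S^*$ built in, provided it does not answer wrongly on other inputs. The reader can regard $\zeta$ as a small constant. Throughout, $\epsilon\le1/50$ and $\delta\le1/10$. In Section 5.2 we also assume $\mu\le1/2$, as in [5].

## 3. Unified Lower-Bound Framework

Nothing in this section is specific to networks.

### 3.1 Preliminaries

Let $\mathcal F$ be a finite ordered family of $\{0,1\}$-valued functions. Write $Qf=\mathbb E_Qf$, $\mu(Q)=\max_{f}Qf$ and $\mu=\mu(P)$. Given real offsets $c(f)$, define
$$\mathrm{val}(Q)=\max_{f\in\mathcal F}\,\bigl(Qf-c(f)\bigr).$$
Let $\hat f$ be the first maximizer for $Q=P_M$. Its *overfit* is $\mathbb E[P_M\hat f-P\hat f]$. Because the objective takes only two values, the overfit controls how often the maximizer changes at all.

**Lemma 1.** *If the overfit is at most $\Delta$, then replacing one sample by an independent copy changes $\hat f$ with probability at most $2\Delta$.*

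### 3.2 Decomposing an Independent Sample

The next theorem writes independent samples from $P$, approximately, as a mixture of sources. Under the laws of these sources, the inflated empirical optimum is really attained.

**Theorem 1.** *Suppose the overfit at size $M$ is at most $\Delta\in(0,1]$. Let $1\le N\le M/2$ and $\eta>0$. There are a random law $Q$, supported on finitely many samples from $P$, and a random sequence $Y$ such that:*

1. *given $Q$, the sequence $Y$ is an $\eta$-source for $Q$;*
2. *the unconditional law of $(Y_1,\dots,Y_N)$ is within distance*
$$18\,\frac{\Delta}{\eta}\sqrt{\frac{N\ln(3/\Delta)}{M}}$$
*of $N$ independent samples from $P$;*
3. *with probability at least $1-5(\mu+\Delta)/(M\eta^2)$,*
$$\mathrm{val}(Q)\ge\mathbb E\,\mathrm{val}(P_M)-\eta\quad\text{and}\quad\mu(Q)\ge\mu-\eta.$$

The law $Q$ is the predictive law of the next sample, given $\hat f$ and some side information. By Lemma 1 this prediction stays within $O(\Delta)$ of a fixed reference. It is also a martingale, so there is a long window in which it moves much less than $\Delta$.

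### 3.3 Two Types of Certificates

A test may certify that no objective value has risen, or only that the optimum is small. In both cases the empirical values give nearly the same conclusion soon afterwards.

**Theorem 2.** *Let $0<\eta\le\tau\le1$. Suppose a test reads $N\geq1$ samples and accepts independent samples from $P$ with probability at least $1/2$. Say that it excludes $Q$ if it accepts every $\eta$-source for $Q$ with probability at most $1/10$. Put*
$$M^*=180^2\left(16N\,\frac{\tau^2}{\eta^2}\ln\frac3\tau+\frac{\mu+4\tau}{\eta^2}\right).$$

*(a) If the test excludes every $Q$ with $\max_f(Qf-Pf)>\tau$ and $\mu(Q)\ge\mu-\eta$, then*
$$\mathbb E\max_f\,(P_Mf-Pf)\le\tau+\eta\qquad\text{for all }M\ge M^*.$$

*(b) If the test excludes every $Q$ with $\mu(Q)>\tau$, then*
$$\mathbb E\,\mu(P_M)\le\tau+\eta\qquad\text{for all }M\ge M^*.$$

Suppose $\eta$ is a constant fraction of $\tau$. Then part (a) says that stable testing is as hard as uniform convergence, up to a factor $\ln(3/\tau)$ and the cost of estimating one mean. This holds for every finite set system and every distribution.

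## 4. Stop-and-Stare Algorithm

A *$\rho$-solver*, with $1/2\le\rho\le1$, returns a $k$-set whose coverage of the sample is at least $\rho$ times the maximum. Greedy has $\rho=1-1/e$ and runs in polynomial time. An exact solver has $\rho=1$.

Algorithm 1 is the strategy of [5], with fixed parameters and fresh samples in each round.

> **Algorithm 1 (Stop-and-Stare).**
> Set $\Lambda=\lceil60\epsilon^{-2}\ln(16/\delta)\rceil$. For $M=\Lambda,2\Lambda,4\Lambda,\dots$:
> 1. Draw a collection $\mathcal R$ of $M$ new RR sets. Let $\hat S$ be the solver's answer on $\mathcal R$.
> 2. Draw a collection $\mathcal R'$ of $M$ further RR sets.
> 3. If (C1) and (C2) hold, return $\hat S$ and $v=\mathrm{Cov}_{\mathcal R'}(\hat S)/M$.

**Stopping conditions.**

- (C1) $\mathrm{Cov}_{\mathcal R'}(\hat S)\ge\Lambda$. There is enough data to estimate the value of $\hat S$.
- (C2) $\mathrm{Cov}_{\mathcal R'}(\hat S)\ge(1-17\epsilon)\,\mathrm{Cov}_{\mathcal R}(\hat S)$. The solver has not overfitted.

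## 5. Theoretical Analysis

### 5.1 Approximation Guarantee

The algorithm tolerates the same kind of drift as its competitors.

**Theorem 3.** *Run Algorithm 1 on an $\epsilon\mu(Q)$-source for $Q$. With probability at least $1-\delta$, any answer it returns satisfies*
$$Q(\hat S)\ge(\rho-21\epsilon)\mu(Q)\quad\text{and}\quad|v-Q(\hat S)|\le2\epsilon\mu(Q).$$

### 5.2 Achieving the Minimum Thresholds

Every competitor must pay for estimating one mean. This is a standard two-point bound; compare [24].

**Lemma 2.** *Both $N_{\rm seed}(P)$ and $N_{\rm sketch}(P)$ are at least $\ln(1/\delta)/(140\epsilon^2\mu)$.*

A competitor for the seed task may know $S^*$ already, whereas our solver has to find a good set. Let $M_0(P)$ be the least size from which onward the solver returns a set with $P(\hat S)\ge(1-\epsilon)\mu$ with probability at least $0.9$. It is finite for an exact solver and may be infinite for greedy.

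**Theorem 4 (Main).** *For every network with $\mu\le1/2$ and every $\rho$-solver, the expected number of RR sets drawn by Algorithm 1 is at most*
$$C\cdot\min\Bigl\{L\cdot N_{\rm sketch}(P),\ \ M_0(P)+L\cdot N_{\rm seed}(P)\Bigr\},\qquad L=\frac1{\zeta^2}\ln\frac1{\epsilon\mu},$$
*where $C$ is an absolute constant.*

The first bound applies to the polynomial-time greedy version with no further condition. The second separates finding from certifying: once the solver is right, the remaining delay is within a factor $O(L)$ of the best stable certificate. For fixed $\epsilon$ and $\zeta$, and $\mathrm{OPT}_k=\Omega(n)$, the factor $L$ is a constant.

Certificates for a weaker ratio $\alpha$, such as $1-1/e$, are covered as well. Certifying that a set of value $v$ has ratio $\alpha$ includes certifying that the optimum is at most $\tau=v/\alpha$. Theorem 2(b) with $\eta=\sigma\tau$ gives the following.

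**Corollary 1.** *Let $\sigma,\tau\in(0,1]$. Suppose an $N$-sample test accepts $P$ with probability at least $1/2$. Suppose it accepts $\sigma\mu(Q)$-sources for $Q$ with probability at most $1/10$ whenever $\mu(Q)>\tau$. Then the sample optimum satisfies $\mathbb E\,\mu(P_M)\le(1+\sigma)\tau$ for all*
$$M\ge C\sigma^{-2}\bigl(N\ln(3/\tau)+1/\tau\bigr).$$

## 6. Optimality of the Competitive Ratio

The algorithm in the next theorem need not be stable, efficient or able to report an estimate. It has to be correct only on actual networks.

**Theorem 5.** *Fix $B\ge1$, $\delta=1/10$ and $\zeta\le10^{-4}$, and let $b\le1/4$. Let $A$ be any rule that, on independent RR sets of every IC network, returns a $1/(1+B\epsilon)$-approximate seed set with error probability at most $1/10$.*

*(a) There is $c_B>0$ such that, whenever $\epsilon b\le c_B$, some network with $b\le\mu\le2b$ has*
$$\mathrm{cost}(A)\ge c_B\ln\frac1{\epsilon\mu}\cdot\max\{N_{\rm seed}(P),N_{\rm sketch}(P)\}.$$

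*(b) Let $0<\gamma<1/2$, and fix $\epsilon,b$ with $\epsilon b$ small enough in terms of $B$ and $\gamma$. For arbitrarily large $k$, there is a network on which $A$ costs $\Omega(k^{1-\gamma})$, while $0$-stable rules solve both tasks at cost $O(\sqrt k)$.*

*The same holds for LT networks.*

With an exact solver, Algorithm 1 qualifies for $B=42$. Hence the logarithms in Theorems 2(a) and 4 cannot be removed. For fixed $\epsilon$, a suitable $B$ covers any constant approximation ratio, including that of greedy.

**The networks.** Put $s=\lceil600B\rceil$ and $\theta=8B\epsilon b$. Take $K\ge10^7/(\epsilon b)^2$ and $k=\theta K$. We ignore rounding in $\theta K$ and $bn$. The network consists of disjoint stars, with edges directed from hub to leaves.

- One large star has $bn$ nodes, hub $h$ and edge weights $1$.
- There are $K$ small stars of $s$ nodes each. All edges of the $j$-th have weight $p_j$.

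Thus $n=Ks/(1-b)$. In-degrees are at most one, so IC and LT coincide. Call the network *quiet* if all $p_j\le1/s$, and *loud* if at least $k$ of the $p_j$ equal $1$.

**Lemma 3.** *On every quiet network, $N_{\rm seed}$ and $N_{\rm sketch}$ are at most $n/2$. There are also $0$-stable rules for both tasks of cost $O(\sqrt n/(\epsilon b)^2)$.*

**Lemma 4.** *Put*
$$D=\left\lfloor\frac{\ln(1/(2\theta))}{\ln(2es)}\right\rfloor,\qquad m=\left\lfloor\frac{(D+1)K}{e}\,(100K)^{-1/(D+1)}\right\rfloor.$$
*If $D\ge1$ and $m\ge2000/(\epsilon^2b)$, then $A$ costs more than $m/2$ on some quiet network.*

In a quiet network every seed set containing $h$ is near-optimal, so the whole difficulty lies in certification. These networks also separate Stop-and-Stare from the union bound. For $B=1$, the threshold $\Theta(k\ln(n/k)/(\epsilon^2\mu))$ of IMM exceeds both benchmarks by a factor $\Omega(\epsilon^{-1}\ln\frac1{\epsilon\mu})$.

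## 7. Conclusion

The best competitive ratio against stable certificates is $\Theta(\log(n/(\epsilon\,\mathrm{OPT}_k)))$, and Stop-and-Stare attains it. Without stability, no algorithm is close to optimal on every network. The proof of the upper bound uses only that the objective is the probability of an event. It therefore applies equally to classification, constraint satisfaction and reliability problems solved from samples.

## References

[1] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[2] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[3] Y. Tang, X. Xiao, Y. Shi. Influence maximization: near-optimal time complexity meets practical efficiency. SIGMOD 2014.

[4] Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: a martingale approach. SIGMOD 2015.

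[5] H. T. Nguyen, M. T. Thai, T. N. Dinh. Stop-and-Stare: optimal sampling algorithms for viral marketing in billion-scale networks. SIGMOD 2016; revised version arXiv:1605.07990.

[6] K. Huang, S. Wang, G. Bevilacqua, X. Xiao, L. Lakshmanan. Revisiting the stop-and-stare algorithms for influence maximization. PVLDB 2017.

[7] J. Tang, X. Tang, X. Xiao, J. Yuan. Online processing algorithms for influence maximization. SIGMOD 2018.

[8] X. Li, J. D. Smith, T. N. Dinh, M. T. Thai. TipTop: (almost) exact solutions for influence maximization in billion-scale networks. arXiv:1701.08462.

[9] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

[10] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

[11] R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. JCSS 2003.

[12] W.-K. Mak, D. Morton, R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. 1999.

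[13] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR 2010.

[15] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[16] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[17] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. FOCS 2023.

[18] J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. arXiv:2104.10740.

[19] S. Mukherjee, P. Niyogi, T. Poggio, R. Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. Adv. Comput. Math. 2006.

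[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[21] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

[22] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.

[23] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 2019.

[24] P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. 2000.

[25] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[26] D. Freedman. On tail probabilities for martingales. Ann. Probab. 1975.

[27] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput. 2017.

## Appendix

### Standard tools

- **Efron–Stein** [25]. Let $Z$ be a function of independent variables, and let $Z_i'$ be its value after the $i$-th is resampled. Then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i')_+^2$.
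- **Freedman** [26]. A martingale with increments in $[-1,1]$ and total conditional variance at most $w$ deviates by $x$ or more with probability at most $2\exp(-x^2/(2w+2x/3))$.
- **Identity testing** [27]. For a known law $P$ on $r$ points, $O(\sqrt r/\xi^2)$ independent samples from $Q$ distinguish $Q=P$ from $d(Q,P)>\xi$ with error probability at most $1/10$.

### Proof of Lemma 1

Let $X$ be the replaced sample, $X'$ its copy, and $\hat f'$ the new maximizer. Let $g(f)$ be the sum of $f$ over the other samples, minus $Mc(f)$. Optimality gives
$$g(\hat f)+\hat f(X)\ge g(\hat f')+\hat f'(X),\qquad g(\hat f')+\hat f'(X')\ge g(\hat f)+\hat f(X').$$
Adding these shows that
$$J=\hat f(X)-\hat f(X')+\hat f'(X')-\hat f'(X)$$
is a nonnegative integer. If $J=0$, both inequalities are equalities. Each function then maximizes both scores, and the tie-breaking order forces $\hat f=\hat f'$. Hence $\Pr[\hat f\ne\hat f']\le\mathbb EJ$. By symmetry, $\mathbb EJ$ is twice the overfit. ∎

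### Proof of Theorem 1

*Step 1: the predictive laws.* Put $W=\lceil M/\Delta\rceil\le2M/\Delta$. Draw $U=(U_1,\dots,U_W)$ independently from $P$. Let $I_1,\dots,I_W$ be an independent uniform permutation of $[W]$. The variables $X_i=U_{I_i}$ are independent samples from $P$. Compute $\hat f$ from $X_1,\dots,X_M$. For $0\le t\le M/2$, define
$$\mathcal H_t=\sigma(U,\hat f,I_1,\dots,I_t),\qquad p_t(j)=\Pr[I_M=j\mid\mathcal H_t].$$
Then $(p_t)$ is a martingale of probability vectors on $[W]$.

The maximizer $\hat f$ is a symmetric function of its sample. So $I_{t+1},\dots,I_M$ are exchangeable given $\mathcal H_t$, and $p_t$ is the conditional law of each of them. These indices are distinct, which gives $p_t(j)\le1/(M-t)\le2/M$.

*Step 2: each $p_t$ is close to uniform.* Let $r$ be uniform on $[W]$ and independent of everything else. Then $I_r$ is uniform and independent of $\mathcal H_t$. Therefore $\mathbb E\,d(p_t,\mathrm{unif})$ equals the distance between the laws of
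$$(U,\hat f,I_1,\dots,I_t,I_M)\quad\text{and}\quad(U,\hat f,I_1,\dots,I_t,I_r).$$

Fix $r>M$. Swapping $I_M$ and $I_r$ preserves the joint law of $(U,I)$. So the second tuple is distributed as $(U,\hat f',I_1,\dots,I_t,I_M)$, where $\hat f'$ is computed with $X_r$ in place of $X_M$. By Lemma 1, the distance for this $r$ is at most $2\Delta$. Since $\Pr[r\le M]\le\Delta$, we get $\mathbb E\,d(p_t,\mathrm{unif})\le3\Delta$.

Write $u_t(j)=Wp_t(j)-1$. Let $\langle\cdot\rangle$ denote expectation together with an average over $j\in[W]$. We have shown that
$$\langle|u_t|\rangle\le6\Delta,\qquad |u_t|\le4/\Delta.\tag{1}$$

*Step 3: a window with little movement.* Put $\lambda=\ln(3/\Delta)$ and
$$\psi(u)=(|u|+\Delta)\ln(1+|u|/\Delta)-|u|.$$
Then $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(|u|+\Delta)$. It follows that $0\le\psi(u)\le|u|\ln(1+|u|/\Delta)$. By (1),
$$0\le\langle\psi(u_t)\rangle\le6\Delta\ln(1+4/\Delta^2)\le12\Delta\lambda.$$

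The interval $[0,M/2]$ contains $\lfloor M/(2N)\rfloor\ge M/(4N)$ consecutive windows of length $N$. So some deterministic $t$ with $t+N\le M/2$ satisfies
$$\langle\psi(u_{t+N})\rangle-\langle\psi(u_t)\rangle\le48\Delta\lambda N/M.$$
Write $u=u_t$ and $u'=u_{t+N}$. Taylor's formula gives
$$\psi(u')-\psi(u)-\psi'(u)(u'-u)\ge\frac{(u'-u)^2}{2(|u|+|u'|+\Delta)}.$$
The linear term has mean zero by the martingale property. By Cauchy–Schwarz and (1),
$$\langle|u'-u|\rangle^2\le\frac{96\Delta\lambda N}{M}\cdot13\Delta.$$
Since $\mathbb E\,d(p_{t+N},p_t)=\frac12\langle|u'-u|\rangle$, we obtain
$$\mathbb E\,d(p_{t+N},p_t)\le18\Delta\sqrt{\lambda N/M}.\tag{2}$$

*Step 4: the source.* Let $Q$ place mass $p_t(j)$ on $U_j$. Set $Y_i=X_{t+i}$ as long as $i\le N$ and $d(p_{t+l},p_t)\le\eta$ for all $0\le l<i$. From the first failure onward, draw the $Y_i$ independently from $Q$.

The decision at step $i$ is determined by $\mathcal H_{t+i-1}$. Given this field, $X_{t+i}$ has the law that places mass $p_{t+i-1}(j)$ on $U_j$. So each $Y_i$ has conditional law within $\eta$ of $Q$. By convexity, this remains true when we condition only on $Q,Y_1,\dots,Y_{i-1}$. This proves item 1.

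The sequence $d(p_{t+l},p_t)$ is a nonnegative submartingale in $l$. By Doob's inequality and (2), it exceeds $\eta$ for some $l\le N$ with probability at most $18(\Delta/\eta)\sqrt{\lambda N/M}$. Outside that event, $(Y_1,\dots,Y_N)$ equals $(X_{t+1},\dots,X_{t+N})$. The latter is an independent sample from $P$. This proves item 2.

*Step 5: the value of $Q$.* Let $Z=\mathrm{val}(P_M)$. Resampling $X_i$ lowers $Z$ by at most $\hat f(X_i)/M$. Efron–Stein gives
$$\mathrm{Var}\,Z\le\mathbb E[P_M\hat f]/M\le(\mu+\Delta)/M.\tag{3}$$

Let $\bar Z$ be the average of $\hat f(X_i)$ over $t<i\le M$, minus $c(\hat f)$. Given the unordered sample $\{X_1,\dots,X_M\}$, this average is taken over a sample without replacement. So $\bar Z$ has conditional mean $Z$ and conditional variance at most $2P_M\hat f/M$. Hence $\mathbb E\bar Z=\mathbb EZ$ and $\mathrm{Var}\,\bar Z\le3(\mu+\Delta)/M$.

By exchangeability, $Q\hat f-c(\hat f)=\mathbb E[\bar Z\mid\mathcal H_t]$. This lower bound on $\mathrm{val}(Q)$ thus has mean $\mathbb EZ$ and variance at most $3(\mu+\Delta)/M$.

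Now fix $f^*$ with $Pf^*=\mu$. Then $Qf^*$ is the conditional mean of an average of $M-t$ independent Bernoulli variables. It has mean $\mu$ and variance at most $2\mu/M$. Two applications of Chebyshev's inequality prove item 3. ∎

### Proof of Theorem 2

Take $c(f)=Pf$ in case (a) and $c(f)=0$ in case (b). Put $\phi(M)=\mathbb E\,\mathrm{val}(P_M)$. In both cases $c(f)\le Pf$, and we have three facts.

- The overfit at size $M$ is at most $\phi(M)$.
- $(M+1)\phi(M+1)\ge M\phi(M)$. To see this, evaluate the maximizer for the first $M$ samples on all $M+1$ samples.
- $\phi(M)\to\mathrm{val}(P)\le\tau$. In case (b), the inequality holds because the test does not exclude $P$.

Suppose $\phi(M)>\tau+\eta$ for some $M\ge M^*$. By the third fact there is a largest such $M$. By the second, $\phi(M)\le2(\tau+\eta)\le4\tau$.

We may therefore apply Theorem 1 with $\Delta=\min\{1,4\tau\}$. As $M\ge M^*$, the distance in item 2 is at most $1/10$. The failure probability in item 3 is at most $5/180^2$. When item 3 holds, $\mathrm{val}(Q)>\tau$ and $\mu(Q)\ge\mu-\eta$, so the test excludes $Q$.

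The test thus accepts independent samples from $P$ with probability at most $1/10+1/10+5/180^2<1/2$. This is a contradiction. ∎

### Proof of Theorem 3

Put $\nu=\mu(Q)$, and let $S_Q$ be optimal for $Q$. Consider any $k$-set $S$ that is fixed before a sample is drawn. The conditional probability that it covers the sample is within $\epsilon\nu$ of $Q(S)$, and so is at most $2\nu$.

*Rounds with $\nu M<\Lambda/12$.* Condition (C1) holds with probability at most
$$\binom M\Lambda(2\nu)^\Lambda\le(2e\nu M/\Lambda)^\Lambda.$$
Over these rounds the bounds sum to at most $2^{1-\Lambda}\le\delta/2$.

*Rounds with $\nu M\ge\Lambda/12$.* By Freedman's inequality, except with probability $4\exp(-\epsilon^2\nu M/5)$,
$$\mathrm{Cov}_{\mathcal R}(S_Q)\ge(1-2\epsilon)\nu M,\qquad |v-Q(\hat S)|\le2\epsilon\nu.$$
The failure probabilities sum to at most $\sum_{j\ge0}4(\delta/16)^{2^j}\le\delta/2$.

Outside these events, (C2) and the solver's guarantee give
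$$Q(\hat S)\ge(1-17\epsilon)\rho(1-2\epsilon)\nu-2\epsilon\nu\ge(\rho-21\epsilon)\nu.\qquad∎$$

### Proof of Lemma 2

Form $Q$ by multiplying the probability of each set covered by $S^*$ by $1+5\epsilon$, and scaling the others down uniformly. Then $q=\mu(Q)=Q(S^*)=(1+5\epsilon)\mu\le0.55$, and
$$\mathrm{KL}(P\Vert Q)\le\frac{(q-\mu)^2}{q(1-q)}\le56\epsilon^2\mu.$$

Take a rule of cost $N$. Consider the event that it stops within $N$ samples and reports a value $v$, or $v(S^*)$, of at most $(1+\epsilon)\mu$. Under $P$ this event has probability at least $0.8$. Under $Q$ it has probability at most $\delta$, because a correct value is at least $(1-2\epsilon)q>(1+\epsilon)\mu$.

Data processing gives $56\epsilon^2\mu N\ge0.8\ln(1/\delta)-\ln2\ge0.4\ln(1/\delta)$. ∎

### Proof of Theorem 4

Put $\tau=5\epsilon\mu$ and $\eta=\zeta\epsilon\mu/2$. If $\mu(Q)\ge\mu-\eta$, then $\eta\le\zeta\epsilon\mu(Q)$. A stable rule therefore errs with probability at most $1/10$ on every $\eta$-source for such a $Q$. We turn a stable rule of cost $N$ into a test for Theorem 2(a), identifying each seed set with its coverage indicator.

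*Sketch task.* Let $\mathcal F$ consist of all $k$-sets. Accept if the rule stops within $N$ samples and $\max_S|v(S)-P(S)|\le\epsilon\mu$. Under $P$ this has probability at least $0.8$.

Suppose an accepted answer is also correct for $Q$. Then $x=\max_S|Q(S)-P(S)|$ satisfies $x\le\epsilon\mu+\epsilon(\mu+x)$, so $x\le\tau$.

*Seed task.* Let $\mathcal F=\{S:P(S)\ge(1-\epsilon)\mu\}$, which contains $S^*$. Accept if the rule stops within $N$ samples and $v\le(1+\epsilon)\mu$. Under $P$ this has probability at least $0.8$.

Suppose an accepted answer is also correct for $Q$. Then $\mu(Q)\le v/(1-2\epsilon)\le(1+4\epsilon)\mu$, so $\max_{S\in\mathcal F}(Q(S)-P(S))\le\tau$.

In either case the test excludes every $Q$ that Theorem 2(a) requires. Hence
$$\mathbb E\max_{S\in\mathcal F}\bigl(P_M(S)-P(S)\bigr)\le5.5\,\epsilon\mu\qquad\text{for all }M\ge M^*.\tag{4}$$
By Lemma 2, both $M^*$ and $\Lambda/\mu$ are $O(LN)$.

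*Stopping.* Consider a round with $M\ge\max\{M^*,4\Lambda/\mu\}$. For the seed task, require also $M\ge M_0(P)$. Then $\hat S\in\mathcal F$ with probability at least $0.9$. By Chebyshev's inequality, each of the following fails with probability at most $1/(\epsilon^2\mu M)\le0.01$:

- $\mathrm{Cov}_{\mathcal R}(S)\le(P(S)+7\epsilon\mu)M$ for all $S\in\mathcal F$, using (3) and (4);
- $\mathrm{Cov}_{\mathcal R}(S^*)\ge(1-\epsilon)\mu M$;
- $\mathrm{Cov}_{\mathcal R'}(\hat S)\ge(P(\hat S)-\epsilon\mu)M$.

When all four events hold, $\mathrm{Cov}_{\mathcal R}(\hat S)\ge0.49\mu M$ and
$$\mathrm{Cov}_{\mathcal R'}(\hat S)\ge\mathrm{Cov}_{\mathcal R}(\hat S)-8\epsilon\mu M.$$
This gives (C2), since $8/0.49<17$. It gives (C1), since the right side is at least $0.33\mu M\ge\Lambda$.

Each such round therefore stops with probability at least $0.87$, independently of earlier rounds. Round sizes double and $2\cdot0.13<1$. So the expected total is at most a constant times the size of the first such round. ∎

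### Proof of Lemma 3

*Cells.* Put $N=\lfloor n/2\rfloor\ge10^7/(\epsilon b)^2$. Group the possible RR sets into cells:

- for each small star, one cell holding all sets $\{\text{hub}\}$ and $\{\text{hub},\text{leaf}\}$;
- one cell for each singleton leaf of a small star;
- one cell for each RR set of the large star.

In a quiet network, each cell $a$ has mass $P_a\le2/n\le1/N$. Each node other than $h$ occurs in at most two cells.

For an RR law $Q$, let $r$ be its mass outside the cells. Put
$$x(Q)=r+\sum_a(Q_a-2/N)_+.$$
We have $4k/N\le9\theta/s\le\epsilon b/8$. So every $k$-set satisfies
$$0\le Q(S)-Q(\{h\})\,\mathbf 1[h\in S]\le x(Q)+\epsilon b/8.\tag{5}$$

*A statistic that bounds $x(Q)$.* Let $w_a=(1-P_a)^{-(N-1)}\in[1,e]$. Let $T$ be the sum of $w_a$ over the cells hit by $N$ samples. Changing one sample changes $T$ by less than $3$.

Put $g(y)=1-(1-y)^N$. For independent samples, $\mathbb E_QT=\sum_aw_ag(Q_a)$. Therefore
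$$\mathbb E_PT-\mathbb E_QT=Nr+\sum_a\int_{P_a}^{Q_a}\bigl(N-w_ag'(y)\bigr)\,dy.$$
Each integral is nonnegative, because $g$ is concave and $w_ag'(P_a)=N$. For $y\ge2/N$ we have $w_ag'(y)\le N(1-\frac1{N-1})^{N-1}\le N/2$. Hence
$$\mathbb E_PT-\mathbb E_QT\ge N\,x(Q)/2.\tag{6}$$

*The rule.* Draw $N$ samples, and let $u$ be the fraction that contain $h$. Answer only if
$$T\ge\mathbb E_PT-\epsilon bN/100\quad\text{and}\quad u\ge b/2.$$
For the sketch task, return $v(S)=u\,\mathbf 1[h\in S]$. For the seed task, return any $k$-set containing $h$, with estimate $u$.

For independent samples, Efron–Stein gives $\mathrm{Var}\,T\le9N$. Also $30\sqrt N\le\epsilon bN/100$. By Chebyshev's inequality, the rule answers on $P$ with probability at least $0.9$.

*Stability.* Take a $\zeta\epsilon\nu$-source for $Q$, where $\nu=\mu(Q)$. Couple it step by step with independent samples from $Q$. By Markov's inequality, at most $\epsilon\nu N/100$ samples differ, except with probability $0.01$. Combining this with Chebyshev's inequality, with probability at least $0.97$,
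$$|T-\mathbb E_QT|\le\frac{\epsilon(b+3\nu)N}{100},\qquad|u-Q(\{h\})|\le\frac{\epsilon(\nu+\sqrt{b\nu})}{100}.$$

Suppose these bounds hold and the rule answers. Then $u\ge b/2$ forces $\nu\ge b/3$. It follows that $|u-Q(\{h\})|\le0.03\epsilon\nu$, and (6) gives $x(Q)\le0.18\epsilon\nu$. The right side of (5) is then at most $0.56\epsilon\nu$. So both answers are correct.

*The $0$-stable rule.* The support of $P$ has at most $2n$ points. Merge all other sets into one extra point, and run the identity test with $\xi=\epsilon b/8$. If it accepts, return the exact answer for $P$. When $d(Q,P)\le\xi$, we have $\mu(Q)\ge b/2$, and that answer is correct for $Q$ too. ∎

### Proof of Lemma 4

*Two priors with equal moments.* Let $z_i=i/(sD)$ for $0\le i\le D$. Lagrange interpolation gives coefficients $\ell_i$ with $g(1)=\sum_i\ell_ig(z_i)$ for every polynomial $g$ of degree at most $D$. They satisfy
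$$\sum_i|\ell_i|\le\sum_i\frac{(sD)^D}{i!\,(D-i)!}=\frac{(2sD)^D}{D!}\le(2es)^D\le\frac1{2\theta}.$$
Let $\ell_i^\pm$ be the positive and negative parts, and put $w=\sum_i\ell_i^+$. Let $\pi_0$ place mass $\ell_i^+/w$ on $z_i$. Let $\pi_1$ place mass $\ell_i^-/w$ on $z_i$ and mass $1/w\ge2\theta$ on $1$. Both are probability laws, and their first $D$ moments agree.

Draw the weights $p_j$ independently from one of these priors. Under $\pi_0$ the network is always quiet. Under $\pi_1$ it is loud with probability at least $1-e^{-k/4}\ge0.99$, by the Chernoff bound.

*The samples look alike.* The roots of $m$ RR sets have the same law under both priors. The probability that some small star receives more than $D$ roots is at most
$$K\left(\frac{em}{(D+1)K}\right)^{D+1}\le0.01.$$
Given roots for which this does not happen, the probability of each outcome in star $j$ is a polynomial in $p_j$ of degree at most $D$. Its average is the same under both priors. So the two laws of the $m$ samples are within distance $0.01$.

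*A fast rule would tell them apart.* In a quiet network, every $k$-set has value at most $b+2k/n\le(1+\epsilon/8)b$. In a loud network, the optimum is at least
$$b+(k-1)(1-b)/K\ge b+\theta/2=(1+4B\epsilon)b.$$
A correct answer there has value at least $b(1+4B\epsilon)/(1+B\epsilon)\ge(1+2\epsilon)b$.

Suppose $A$ costs at most $m/2$ on every quiet network. Run it on the first half of the samples. Let $E$ be the event that it stops and its answer covers at most a fraction $(1+\epsilon)b$ of the second half.

The second half has at least $1000/(\epsilon^2b)$ samples. By Chebyshev's inequality, it separates values at most $(1+\epsilon/8)b$ from values at least $(1+2\epsilon)b$ with error probability at most $0.01$. So $\Pr[E]\ge0.89$ under $\pi_0$, while $\Pr[E]\le0.12$ under $\pi_1$. This contradicts the distance bound. ∎

### Proof of Theorem 5

Quiet networks satisfy $b\le\mu\le2b$ and $n=O_B(K)$.

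(a) Take $K=\lceil10^7/(\epsilon b)^2\rceil$. For small $\epsilon b$, we have $D+1=\Omega_B(\ln\frac1{\epsilon b})$ and $\ln(100K)=O(\ln\frac1{\epsilon b})$. Hence $(100K)^{1/(D+1)}=O_B(1)$ and
$$m=\Omega_B\Bigl(K\ln\frac1{\epsilon b}\Bigr).$$
Lemma 4 applies when $\epsilon b$ is small enough, and gives a quiet network on which $A$ costs more than $m/2$. By Lemma 3, both benchmarks are $O_B(K)$ on that network.

(b) Choose $\epsilon b$ so small that $D\ge1/\gamma$, and let $K\to\infty$. Then $m=\Omega(K^{1-\gamma})$, while $k$ and $n$ are both $\Theta(K)$. Lemma 4 gives the lower bound for $A$, and Lemma 3 gives the $0$-stable rules of cost $O(\sqrt k)$. ∎
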